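\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\s}{\mathbf{s}}
\newcommand*{\p}{\mathbf{p}}

\title{A Simple Proof of Equilibrium Non-Existence in Battery Charging Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equilibrium Non-Existence in Battery Charging Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Household batteries can move surplus energy to times of demand, but their owners trade for profit and compete for what the grid can offer. Krogmann, Lenzner, Skopalik and Sträubig (SAGT 2025) model this competition as a game and state that it may have no pure Nash equilibrium, even if prices rise over time.

We give a short proof of this theorem, with two agents, strictly ascending prices and any number $T\geq5$ of time steps. It rests on one payoff inequality and one fixed deviation. With non-monotone prices, the same argument works for $T=4$. The proof also repairs the theorem: we show that the four-step instance in the arXiv version of the original paper does have an equilibrium. The case of ascending prices with three or four time steps remains open.
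\end{abstract}

\section{Introduction}
A battery owner who knows the electricity prices in advance would like to buy early and sell late whenever prices rise. Supply and demand are limited, however, so her plan may collide with the plans of others. In the \emph{charging game} of Krogmann, Lenzner, Skopalik and Sträubig~\cite{KLSS}, such collisions are settled by maximum flows: an agent is paid only if every maximum energy flow carries out all of her trades.

The first question about this game is whether the agents can reach a stable state. The main theorem of~\cite{KLSS} on this question, Theorem~5, says that some instances and price profiles admit no pure Nash equilibrium, and the introduction of that paper adds that this happens for ascending prices. We give a simpler proof of both statements.

\subsection{Related Work}
The closest work is~\cite{KLSS} itself, which contains the only earlier argument for the theorem that we know of.\footnote{Our comments and all numbering refer to the arXiv version of~\cite{KLSS}.} That argument first determines the total trade in the first and the last time step of an equilibrium. It then builds, for each agent, a deviation that depends on the opponent's strategy, adds the two equilibrium conditions, and refutes the sum by a case distinction on four parameters.

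We take from~\cite{KLSS} the grid, the first four prices, the pattern of supplies and demands in the first four steps, and the two competing incentives. One is that holding energy pays more than selling it and buying again. The other is that two short trades can push an opponent's long trade out of the maximum flow. Our last step, in which the poorer of two symmetric agents deviates, is a familiar device. For instance, Adamik and Sering~\cite[Theorem~1]{AS} rule out equilibria in a flow over time game by showing that either player can take more than half of the total.

In other storage models, prices react to the agents' trades~\cite{ABBX,JNS}. The picture there is different: for linear prices and identical batteries, Jiang, Nie and Skoulakis~\cite{JNS} obtain a unique pure equilibrium from a concave potential.

\subsection{Our Contribution}
We prove that for every $T\geq5$ there is an instance with two agents and strictly ascending prices that has no pure Nash equilibrium (Theorem~\ref{thm:main}). The proof uses only the definition of the game.

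The new ingredient is a fifth time step, in which each agent has a demand of her own to serve. This makes it unattractive to keep a short trade in steps 3 and 4. As a result, every equilibrium candidate has the same form, with one parameter per agent, and a single fixed strategy defeats all candidates. We need no equilibrium totals, no sum of equilibrium conditions and no case distinction.

We add two results on four time steps. With non-monotone prices, the same proof applies (Theorem~\ref{thm:four}). With the ascending prices of~\cite{KLSS}, the instance proposed there has an equilibrium (Proposition~\ref{prop:original}), so a change of instance is necessary. We do not decide whether some other four-step instance works for ascending prices.

\section{Model and Preliminaries}
We recall the charging game of~\cite{KLSS}.

\paragraph{\textbf{Grid and Agents.}}
The grid is a directed graph $H$, with one copy $H_t$ for each time step $t\in\{1,\dots,T\}$. Edges have capacities. The copy $v_t$ of a node $v$ has a value $d(v_t)$, which is a supply if positive and a demand if negative. Each agent $b$ is located at a node $v^b$. Her battery is a directed path $b_1,\dots,b_T$ whose edges also have capacities.

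\paragraph{\textbf{Strategies.}}
A strategy of $b$ is a vector $s_b\in\R^T$. Positive entries are amounts charged and negative entries are amounts discharged. For each $t<T$, the battery level $s_{b,1}+\dots+s_{b,t}$ must lie between $0$ and the capacity of $(b_t,b_{t+1})$.

\paragraph{\textbf{Electricity Flow.}}
A strategy profile $\s$ defines a network $G_\s$. It consists of the graphs $H_t$, the batteries, a source $x$, a target $y$ and the following edges:
\begin{itemize}
\item an edge $(x,v_t)$ of capacity $d(v_t)$ for each supply, and an edge $(v_t,y)$ of capacity $-d(v_t)$ for each demand;
\item a \emph{charging edge} $(v^b_t,b_t)$ of capacity $s_{b,t}$ if $s_{b,t}>0$, and a \emph{discharging edge} $(b_t,v^b_t)$ of capacity $-s_{b,t}$ if $s_{b,t}<0$.
\end{itemize}
The charging and discharging edges of an agent are her \emph{transaction edges}.

\paragraph{\textbf{Admissible Strategies.}}
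The strategy $s_b$ is \emph{admissible} for $\s$ if every maximum $x$--$y$ flow in $G_\s$ saturates all transaction edges of $b$.\footnote{Definition~1 of~\cite{KLSS} speaks of transaction edges but writes them as $(b_t,b_{t+1})$. We follow its wording, as do the examples and proofs there.} A profile is admissible if all its strategies are.

\paragraph{\textbf{Prices and Equilibria.}}
Given prices $\p\in\R^T$, the \emph{payoff} of $s_b$ is $-\sum_t p_ts_{b,t}$. The utility of $b$ is this payoff if $s_b$ is admissible, and $-\infty$ otherwise. A (pure) \emph{Nash equilibrium} is a profile in which no agent can raise her utility by changing only her own strategy. Such a change may leave the other agents' strategies inadmissible. Since the zero strategy always has utility $0$, every Nash equilibrium is admissible.

\section{Preliminary Observations}
We work with the instance in Figure~\ref{fig:instance}, which is symmetric in its two agents $a$ and $c$. They share the supply in step~1 and the demand in step~4. All other supplies and demands are private.

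\begin{figure}[ht]
\centering
\begin{tikzpicture}[baseline=(g.center),
  vert/.style={draw,circle,inner sep=0pt,minimum size=18pt}]
\node[vert] (g) at (0,0) {$g$};
\node[vert] (a) at (1.4,0.7) {$v^a$};
\node[vert] (c) at (1.4,-0.7) {$v^c$};
\node[vert] (w) at (2.8,0) {$w$};
\draw[-latex] (g) -- (a); \draw[-latex] (g) -- (c);
\draw[-latex] (a) -- (w); \draw[-latex] (c) -- (w);
\end{tikzpicture}
\qquad
$\setlength{\arraycolsep}{5pt}
\begin{array}{c|rrrrr}
t & 1&2&3&4&5\\ \hline
d(g_t) & +1&0&0&0&0\\
d(v^a_t)=d(v^c_t) & 0&-1&+1&0&-1\\
d(w_t) & 0&0&0&-1&0\\ \hline
p_t & 1&11&12&13&14
\end{array}$
\caption{The grid $H$ and the supplies, demands and prices of an instance without a Nash equilibrium. Every grid edge and every battery edge has capacity $2$.}
\label{fig:instance}
\end{figure}

In this instance, a profile is admissible exactly when all its trades can be carried out.

\begin{lemma}[Admissible Profiles]
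\label{lem:adm}
A strategy profile is admissible if and only if
\[
s_a=(\alpha_1,-\alpha_2,\alpha_3,-\alpha_4,-\alpha_5)
\quad\text{and}\quad
s_c=(\gamma_1,-\gamma_2,\gamma_3,-\gamma_4,-\gamma_5),
\]
where all $\alpha_t,\gamma_t\in[0,1]$, the entries of each strategy sum to $0$, and
\[
\alpha_1+\gamma_1\leq1,\qquad \alpha_4+\gamma_4\leq1.
\]
\end{lemma}
\begin{proof}
As $H$ has no path between $v^a$ and $v^c$, an agent can charge only from a supply at $g$ or at her own node, and discharge only to a demand at her own node or at $w$. A flow that saturates all transaction edges therefore forces the signs and bounds. Flow conservation along each battery gives the zero sums.

Conversely, under these conditions, carrying out both strategies gives a feasible flow that saturates all transaction edges. Steps 1 and 3 have no demands and no discharging edges, and the other steps have no supplies and no charging edges. So the value of any flow equals its total on the charging edges, and also its total on the discharging edges. Hence our flow is maximum, and every maximum flow saturates both sets of edges.\qed
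\end{proof}

\section{Five or More Time Steps}
We show that both agents must hold their share of the first supply until step~4, and that the agent with the smaller share can then take all of it.

\begin{theorem}[Equilibrium Non-Existence]
\label{thm:main}
For every $T\geq5$, there are an instance with two agents and $T$ time steps and a strictly ascending price profile for which the charging game has no pure Nash equilibrium.
\end{theorem}
\begin{proof}
Let $T=5$ and suppose that $\s$ is a Nash equilibrium of the instance in Figure~\ref{fig:instance}. Then $\s$ has the form given in Lemma~\ref{lem:adm}. Substituting $\alpha_4=\alpha_1-\alpha_2+\alpha_3-\alpha_5$, the payoff of $a$ is
\begin{equation}
\label{eq:payoff}
12\alpha_1-2\alpha_2+\alpha_3+\alpha_5\ \leq\ 12\alpha_1+2.
\end{equation}
Equality holds exactly for $s_a=h(\alpha_1)$, where $h(q)=(q,0,1,-q,-1)$ is the \emph{holding strategy}. The same is true for $c$.

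\smallskip\noindent\emph{Both agents hold.}
Since $(\alpha_1+\gamma_4)+(\gamma_1+\alpha_4)\leq2$, we may assume by symmetry that $\alpha_1+\gamma_4\leq1$. Then $(h(\alpha_1),s_c)$ is admissible by Lemma~\ref{lem:adm}, so~\eqref{eq:payoff} forces $s_a=h(\alpha_1)$. Now $\gamma_1+\alpha_4=\gamma_1+\alpha_1\leq1$, and the same argument gives $s_c=h(\gamma_1)$.

\smallskip\noindent\emph{The poorer agent deviates.}
Rename the agents so that $\alpha_1\leq\frac12$. By~\eqref{eq:payoff}, the utility of $a$ is at most $8$. The strategy
\[
s'_a=(1,-1,1,-1,0)
\]
has payoff $11$, so it suffices to show that it is admissible against $s_c=h(\gamma_1)$.

There are three unit supplies. As $c$ does not discharge in step~2 and $a$ does not discharge in step~5, only three unit demands can be reached. The three can be served simultaneously:
\[
g_1\to v^a_2\ \text{ via }a,\qquad
v^a_3\to w_4\ \text{ via }a,\qquad
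v^c_3\to v^c_5\ \text{ via }c.
\]
So every maximum flow meets the demand at $v^a_2$ and exhausts the supply at $v^a_3$. The former saturates the transaction edges of $a$ in steps 1 and 2, and the latter saturates those in steps 3 and 4. Thus $s'_a$ is admissible, a contradiction.

\smallskip
For $T>5$, append steps with increasing prices and without supply or demand. No admissible strategy trades in these steps, so the argument is unchanged.\qed
\end{proof}

\section{Four Time Steps}
The proof of Theorem~\ref{thm:main} is complete and does not depend on this section. Here we examine the role of the fifth step.

\subsection{Non-Monotone Prices}
The fifth step discourages an agent from buying in step~3 in order to sell in step~4. A price drop has the same effect.

\begin{theorem}[$T=4$ Non-Existence, Non-Monotone Prices]
\label{thm:four}
The instance formed by the first four steps of Figure~\ref{fig:instance} has no pure Nash equilibrium for the prices $(1,11,14,13)$.
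\end{theorem}
\begin{proof}
Lemma~\ref{lem:adm} holds with the fifth entries deleted. The payoff of $a$ is now $12\alpha_1-2\alpha_2-\alpha_3\leq12\alpha_1$, with equality exactly for $(\alpha_1,0,0,-\alpha_1)$. As before, both agents must play strategies of this form, and one of them, say $a$, earns at most $6$. The deviation $(1,-1,1,-1)$ has payoff $9$. After it, only the supplies at $g_1$ and $v^a_3$ can be used, only the demands at $v^a_2$ and $w_4$ can be reached, and $a$ alone can serve both. So every maximum flow saturates her four transaction edges, and the deviation is admissible.\qed
\end{proof}

\subsection{Ascending Prices}
The instance in~\cite[Figure~4]{KLSS} consists of the first four steps of Figure~\ref{fig:instance}, with the prices $(1,11,12,13)$ and with $d(w_4)=-\frac32$. In our notation, the argument there lets $c$ deviate to a strategy that charges $\frac32-\alpha_3$ in step~3. But $c$ has access to only one unit in that step, so the deviation is inadmissible whenever $\alpha_3<\frac12$. No other deviation can close this gap.

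\begin{proposition}[Equilibrium in the Original Instance]
\label{prop:original}
In the instance of~\cite[Figure~4]{KLSS}, the strategies $s_a=(1,-\frac12,0,-\frac12)$ and $s_c=(0,0,1,-1)$ form a Nash equilibrium.
\end{proposition}
\begin{proof}
The profile is admissible by the second half of the proof of Lemma~\ref{lem:adm}, and the utilities are $11$ and $1$. By the first half, an admissible deviation has the sign pattern of the lemma, sums to $0$, and charges at most one unit per step.

Let $a$ deviate admissibly to $(\alpha_1,-\alpha_2,\alpha_3,-\alpha_4)$, and take a maximum flow. If $\alpha_4>\frac12$, then $c$ delivers less than one unit to $w_4$. We could then move a little flow from a path that reaches $w_4$ via $a$ to the path from $v^c_3$ to $w_4$ via $c$. This keeps the flow value and contradicts admissibility. So $\alpha_4\leq\frac12$, and the payoff of $a$ is $10\alpha_1-\alpha_3+2\alpha_4\leq11$.

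Let $c$ deviate admissibly to $(\gamma_1,-\gamma_2,\gamma_3,-\gamma_4)$. Her battery level is non-negative, so $\gamma_2\leq\gamma_1$ and hence $\gamma_4\geq\gamma_3$. Since $a$ does not charge in step~3, no flow has value above $1+\gamma_3$. We attain this value by carrying out $s_a$ and sending $\gamma_3$ from $v^c_3$ to $w_4$ via $c$. This maximum flow does not charge $c$ in step~1. Therefore $\gamma_1=\gamma_2=0$, and the payoff of $c$ is $\gamma_3\leq1$.\qed
\end{proof}

\section{Conclusion}
The charging game can fail to have a pure Nash equilibrium with two agents, strictly ascending prices and five time steps. Each agent prefers to hold her energy, and once both do so, the poorer one can displace the other with two short trades.

For two time steps, equilibria always exist~\cite[Theorem~2]{KLSS}. In view of Proposition~\ref{prop:original}, it remains open whether ascending prices guarantee an equilibrium for three or four time steps.

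\begin{thebibliography}{4}
\bibitem{AS}
Adamik, A., Sering, L.: Atomic splittable flow over time games. arXiv:2010.02148 (2020)

\bibitem{ABBX}
Anunrojwong, J., Balseiro, S.R., Besbes, O., Xu, B.: Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685 (2024)

\bibitem{JNS}
Jiang, Z., Nie, X., Skoulakis, S.: The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660 (2026)

\bibitem{KLSS}
Krogmann, S., Lenzner, P., Skopalik, A., Sträubig, T.: Social welfare in battery charging games. In: Lavi, R., Zhang, J. (eds.) Algorithmic Game Theory (SAGT 2025). LNCS, vol.~15953, pp.~63--80. Springer (2025). arXiv:2508.06320
\end{thebibliography}

\end{document}
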